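# Long-Horizon Dynamic Average Consensus under Pure Differential Privacy: For Bounded Increments, a Trusted Curator Gains Only a Factor of Order $(\ln m)^{3/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In static average consensus among $m$ agents, differential privacy against an eavesdropper costs a factor of order $m$ in mean-square error relative to a trusted curator. We show that this gap almost disappears in dynamic average consensus. We consider scalar signals whose increments are at most $\gamma$, and require pure $\epsilon$-differential privacy, $\epsilon\le1$, for changes of amplitude $b$ in one agent's whole trajectory. When the horizon $T$ is long relative to the network, the minimax mean-square tracking error over all distributed algorithms without shared secrets is of order $\frac{(\ln m)^{3/2}}{m}\frac{T\gamma b}{\epsilon}$. The first factor becomes $1/m$ for a trusted curator, and $1/\sqrt m$ for linear algorithms with deterministic gains and additive noise. The optimal algorithm is causal, and the lower bound allows arbitrary interaction. For polynomially decaying increments and perturbations, the same three factors govern the infinite-horizon privacy budget needed for exact convergence at a prescribed rate. Bounded increments form the critical case: over long horizons the gap is constant for rougher Hölder signals and polynomial for smoother ones, up to second order.

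## I. Introduction

In dynamic average consensus, each of $m$ agents measures a time-varying signal, and the agents follow the average of these signals by talking to their neighbors [2], [3]. Their messages can expose the individual signals. Wang [1] showed that a linear recursion with Laplace noise and decaying coupling can converge exactly while keeping a finite differential-privacy (DP) budget over an infinite horizon. The result requires the increments of the signals and the protected perturbations to decay. It gives neither an error rate nor a lower bound, so it leaves open how much accuracy the agents lose by trusting no one.

For static averaging this loss is large. When every message is observed, the mean-square error is of order $1/m$, whereas a trusted curator attains $1/m^2$ [4]–[6]. Masking schemes preserve accuracy but need a secure phase [7]. Kia et al. [3] suggested that time variation might offer advantages for privacy, and raised the question of how the guarantees depend on the rate of variation.

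We determine the loss for the adversary and the pure notion of DP used in [1]. Suppose that increments are at most $\gamma$, protected perturbations are at most $b$, $\epsilon\le1$, and the horizon $T$ is long in the sense of Assumption 2. Then the optimal mean-square errors of trusted curators, arbitrary distributed algorithms and linear distributed algorithms are
$$
R_{\rm cur}\asymp\frac1m\,\frac{T\gamma b}{\epsilon},\qquad
R_{\rm dist}\asymp\frac{(\ln m)^{3/2}}{m}\,\frac{T\gamma b}{\epsilon},\qquad
R_{\rm lin}\asymp\frac1{\sqrt m}\,\frac{T\gamma b}{\epsilon}. \tag{1}
$$
The middle relation is our main result. The last one shows that no choice of deterministic gains or noise distributions makes a recursion like that of [1] optimal in $m$. Section VII transfers (1) to the infinite horizon, and Section VIII treats other degrees of smoothness.

The closest earlier bound is due to Boedihardjo, Strohmer and Vershynin [8], who found the optimal accuracy for releasing one Lipschitz function offline under metric privacy. The curator's rate in (1) is essentially theirs. Liang, Shu and Yi [9] also privatize a single function, in the $L^2$ metric. Work on locally private evolving data [10], [11] concerns data or distributions that change a limited number of times.

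Our algorithm uses several known ideas: sampling coordinates when the local privacy budget is large [12], [13], randomized multilevel debiasing [14], stochastic event triggers [15], and Laplace deconvolution (see [16]). Our lower bound uses the van Trees inequality [17] for interactive protocols, as in [18]. Liu, Chang and Hu [19] applied that method across resolutions to obtain sharp logarithmic factors in locally private distribution estimation. Their privacy constraint bounds all likelihood ratios by one constant, whereas ours weakens with the distance between two signals. The main new tool is an information inequality for this situation (Lemma 7).

**Notations:** Superscripts on signals and states denote time, and a bar denotes the average over agents. The Euclidean norm is $\|\cdot\|$. The distribution ${\rm Lap}(\nu)$ has density $e^{-|x|/\nu}/(2\nu)$. Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

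## II. Problem Formulation and Preliminaries

### A. On Dynamic Average Consensus

We first work on the iterations $0,\dots,3T$ and treat those up to $T$ as a transient.

**Assumption 1.** There are $m\ge2$ agents on a connected undirected graph of diameter $D$. Every reference signal $r_i$ belongs to
$$\mathcal S=\{r\in\mathbb R^{3T+1}:\ |r^{k+1}-r^k|\le\gamma\ \text{ for all }k\}.$$

**Definition 1.** In a *distributed algorithm*, the agents have independent private random seeds. Each message and each state $x_i^k$ of agent $i$ is a measurable function of its seed, its samples so far, and the messages it has received. There are finitely many message slots in a fixed order, and a slot may be left empty. All variables take values in standard Borel spaces.

The algorithm is *linear* if these functions are affine with deterministic, possibly time-varying, coefficients. The seeds are then noise vectors with arbitrary distributions.

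A *curator* sees all signals and publishes one sequence $x^k$, which every agent uses as its state.

The algorithm of [1] is linear. The tracking error of an algorithm is
$$R=\sup_{r_1,\dots,r_m\in\mathcal S}\ \max_i\ \max_{T<k\le3T}\ \mathbb E\,(x_i^k-\bar r^k)^2 .$$

### B. On Differential Privacy

The adversary observes all messages or, in the case of a curator, the published sequence.

**Definition 2.** Two collections of signals are *adjacent* if they differ for only one agent $i$ and $\|r_i-r_i'\|_\infty\le b$. An algorithm is *$\epsilon$-DP* if, for adjacent collections, the probabilities of any measurable set of observations differ by a factor of at most $e^\epsilon$.

We write $R_{\rm cur}$, $R_{\rm dist}$ and $R_{\rm lin}$ for the infimum of $R$ over the $\epsilon$-DP members of each class.

**Assumption 2.** We have $0<\epsilon\le1$, and $\tau\triangleq\sqrt{Tb/(\gamma\epsilon)}$ satisfies
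$$\tau\ge1500\,D\sqrt m,\qquad T/\tau\ge1500\sqrt m\,\ln m .$$

When the other parameters are fixed, both inequalities hold for all large $T$. Put $\beta\triangleq\epsilon/b$. We will often use
$$\gamma^2\tau^2=T\gamma b/\epsilon,\qquad \beta=T/(\gamma\tau^2).$$

Since $\mathcal S$ is convex, Definition 2 can be applied repeatedly along a segment. Hence, if $m'$ signals each change by at most $\Delta$, probabilities change by a factor of at most
$$\exp\big(m'\epsilon\lceil\Delta/b\rceil\big)\le\exp\big(m'(1+\beta\Delta)\big). \tag{2}$$

## III. Multiscale Differentially-Private Dynamic Average Consensus

Averaging over agents reduces independent noise, but it does not reduce the bias caused by infrequent sampling. We therefore let each agent build a nearly unbiased private copy of its signal. The copy consists of coarse samples and of corrections at finer time scales, which are included only rarely.

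Let $J$ be the least positive integer with $J4^J\ge m$. Then $J4^J\le8m$ and $J\asymp\ln m$. Let $H$ be the power of two in $(\tau/2,\tau]$, and set
$$h_j=2^{-j}H,\qquad a_j=\gamma h_j/\sqrt J,\qquad n=T/H .$$
Assumption 2 and $2^J\sqrt J\le3\sqrt m$ give
$$h_J\ge4D,\qquad \beta\le\frac n{\gamma H}\le4\beta,\qquad a_J\ge1/\beta. \tag{3}$$
For $1\le j\le J$ and a multiple $t$ of $h_j$ in $[2h_j,3T]$, we call $(j,t)$ a *slot* and define
$$d_j^t=r^t-2r^{t-h_j}+r^{t-2h_j}.$$

**Lemma 1.** Let $t\ge H$ be a multiple of $h_J$. Put $t_j=h_j\lfloor t/h_j\rfloor$ and $c_j=(t-t_j)/h_j\in[0,1)$. Then
$$r^t=(1+c_0)r^{t_0}-c_0r^{t_0-H}+\sum_{j=1}^Jc_{j-1}\Big(d_j^{t_{j-1}}+2\cdot\mathbf 1_{\{t_j\ne t_{j-1}\}}\,d_j^{t_j}\Big). \tag{4}$$

*Proof.* Let $\ell(t',h)$ be the value at $t$ of the line through the samples at $t'-h$ and $t'$. Then $\ell(t_J,h_J)=r^t$, and $\ell(t_0,H)$ equals the first two terms of (4). Comparing the slopes of lines through the sample at $t_{j-1}$ gives
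$$\ell(t_{j-1},h_j)-\ell(t_{j-1},h_{j-1})=c_{j-1}d_j^{t_{j-1}}.$$
If $t_j\ne t_{j-1}$, then $t_j=t_{j-1}+h_j$, and the same comparison gives $\ell(t_j,h_j)-\ell(t_{j-1},h_j)=2c_{j-1}d_j^{t_j}$. Summing over $j$ proves (4). ∎

---

**Algorithm 1: Multiscale dynamic average consensus**

Parameters: $p=10^{-5}J^{-3/2}$, $p_j=4^{-j}p$, $B=400pJn$, $F(u)=u/(1+u^2)$ and $G=F-F''$.

Every agent applies the following steps to its own signal and keeps a counter that starts at zero. Each $\zeta$ is a fresh ${\rm Lap}(1)$ variable.

**for** $t=0,1,\dots,3T$ **do**

a) If $H$ divides $t$, record $\hat r^t=r^t+32\gamma H\zeta$.

b) For each slot $(j,t)$ in turn, put $u=d_j^t/a_j$. The slot is *active* if the counter is at most $B$. An active slot *fires* with probability $p_j(1+u^2)$. If it fires, record $y=u+\zeta$, set $\hat d_j^t=a_jG(y)/p_j$, and add $2^j$ to the counter. In all other cases set $\hat d_j^t=0$.

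c) If $t\ge H$ and $h_J$ divides $t$, agent $i$ evaluates the right side of (4) with $\hat r,\hat d$ in place of $r,d$, and calls the result $z_i^t$. The agents compute $\bar z^t$ within $2D$ iterations, by summing up a breadth-first tree and broadcasting down. They set $x_i^k=\bar z^t$ for $t+h_J\le k<t+2h_J$.

---

Since $|u|\le2\sqrt J$, every firing probability is at most $1/2$. Assumption 2 also gives
$$B\ge2^{J+1}\ln m\ge2^J. \tag{5}$$

## IV. Tracking-Error Analysis

The following Bessel-type inequality shows that a signal in $\mathcal S$ cannot oscillate fully at all scales.

**Lemma 2.** Every $r\in\mathcal S$ satisfies $\sum_{(j,t)}(d_j^t)^2/h_j\le96T\gamma^2$. Consequently, with $u=d_j^t/a_j$,
$$\sum_{(j,t)}2^jp_j(1+u^2)\le B/4. \tag{6}$$

*Proof.* Extend $r$ to $\mathbb Z$ by its endpoint values. For $t\in h_j\mathbb Z$, put $v_j^t=(r^t-r^{t-h_j})/h_j$ and $\delta_j^t=v_j^t-v_j^{t-h_j}=d_j^t/h_j$. Define
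$$E_j=h_j\sum_t(v_j^t)^2,\qquad Q_j=h_j\sum_t(\delta_j^t)^2 .$$
Then $Q_0\le4E_0$, and $E_J\le3T\gamma^2$ by the Cauchy–Schwarz inequality.

For $t\in h_{j-1}\mathbb Z$, the slopes $v_j^t$ and $v_j^{t-h_j}$ equal $v_{j-1}^t\pm\delta_j^t/2$. These values of $t$ therefore contribute $2(E_j-E_{j-1})$ to $Q_j$. For the remaining $t$,
$$\delta_j^t=\delta_{j-1}^{t+h_j}-\tfrac12\big(\delta_j^{t+h_j}+\delta_j^{t-h_j}\big).$$
Using $(x+y)^2\le\frac32x^2+3y^2$, we obtain $Q_j\le\frac34Q_{j-1}+8(E_j-E_{j-1})$. Summation gives
$$\sum_{j=1}^JQ_j\le3Q_0+32(E_J-E_0)\le96T\gamma^2 .$$
Level $j$ has at most $3n2^j$ slots. So the left side of (6) is at most $p(3Jn+96Jn)\le B/4$. ∎

**Lemma 3.** We have $|G|\le3$. For $\zeta\sim{\rm Lap}(1)$ and every real $u$,
$$\mathbb E\,G(u+\zeta)=\frac u{1+u^2},\qquad \mathbb E\,G(u+\zeta)^2\le\frac{54}{1+u^2}.$$

*Proof.* Two integrations by parts give $\mathbb EF''(u+\zeta)=\mathbb EF(u+\zeta)-F(u)$, which is the identity. Since $F(y)=\operatorname{Re}(y+\mathrm i)^{-1}$, we have $G(y)^2\le9/(1+y^2)$. Now use $1+u^2\le2(1+(u+\zeta)^2)(1+\zeta^2)$ and $\mathbb E\zeta^2=2$. ∎

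**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 has $R\lesssim\dfrac{(\ln m)^{3/2}}m\dfrac{T\gamma b}\epsilon$.

*Proof.* Fix the signals and an agent. Draw the firing coin and the noise of every slot $e=(j,t)$ in advance. Let $\tilde d_e$ be the value that step b) would produce if $e$ were active. The $\tilde d_e$ are independent, and Lemma 3 gives
$$\mathbb E\tilde d_e=d_e,\qquad \mathbb E\tilde d_e^{\,2}\le54a_j^2/p_j\lesssim\sqrt J\,\gamma^2H^2 .$$
We have $\hat d_e=A_e\tilde d_e$, where the activity indicator $A_e$ depends only on earlier slots.

Now fix a time $t$ in step c). Formula (4) involves at most two slots per level, with coefficients $c_e\le2$. Write $z_i^t-r_i^t=U_i+V_i$, where
$$U_i=(\text{noise from step a)})+\sum_ec_eA_e(\tilde d_e-d_e),\qquad V_i=-\sum_ec_e(1-A_e)d_e .$$
The terms of $U_i$ are martingale differences. Thus $\mathbb EU_i=0$ and $\mathbb EU_i^2\lesssim J^{3/2}\gamma^2H^2$. Independence across agents gives $\mathbb E\bar U^2\lesssim J^{3/2}\gamma^2H^2/m$.

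Next, $|V_i|\le\sum_j6\gamma h_j\le6\gamma H$. Let $X$ be the sum of $2^j$ over all slots whose coin calls for firing. Then $V_i=0$ unless $X>B$. By (6), the inequality $e^x\le1+(e-1)x$ on $[0,1]$, and (5),
$$\mathbb P(X>B)\le e^{-B/2^J}\,\mathbb Ee^{X/2^J}\le\exp\Big(-\frac B{2^J}+\frac{(e-1)B}{4\cdot2^J}\Big)\le\frac1m .$$
By convexity, $\mathbb E\bar V^2\le36\gamma^2H^2/m$.

Finally, each state with $k>T$ equals $\bar z^t$ for some $t>k-2h_J$. The resulting delay contributes $(\bar r^k-\bar r^t)^2\le4\gamma^2H^24^{-J}\le4J\gamma^2H^2/m$. Adding the three contributions and using $H\le\tau$ finishes the proof. ∎

## V. Differential-Privacy Analysis

The trigger depends on the data, so both firing and silence carry information.

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 1 is $\epsilon$-DP.

*Proof.* All messages are functions of the agents' records, in which we include the list of slots that fired. The records are independent, and each depends only on its owner's signal. It therefore suffices to compare the record of one agent under $r,r'\in\mathcal S$ with $\|r-r'\|_\infty\le b$.

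Step a) takes at most $4n$ samples. By (3), its log-likelihood ratio is at most $4nb/(32\gamma H)\le\epsilon/2$.

Fix a possible record of step b). It determines which slots were active, and its density is
$$\prod_{\text{fired}}p_j(1+u^2)\tfrac12e^{-|y-u|}\ \prod_{\text{active, silent}}\big(1-p_j(1+u^2)\big).$$
Move from $r$ to $r'$ along a segment in unit time. The segment stays in $\mathcal S$, and each $u$ moves at speed at most $4b/a_j=2^j\cdot4b\sqrt J/(\gamma H)$.

The logarithm of a fired factor is $2$-Lipschitz in $u$. The logarithm of a silent factor has derivative at most $4p_j|u|\le2p_j(1+u^2)$ in absolute value. The counter ensures $\sum_{\rm fired}2^j\le B+2^J\le2B$, and (6) holds at every point of the segment. The log-density therefore changes by at most
$$\frac{8b\sqrt J}{\gamma H}\Big(2B+\frac B4\Big)=7200\,pJ^{3/2}\,\frac{nb}{\gamma H}\le0.288\,\epsilon .$$
The two steps together cost less than $\epsilon$. ∎

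**Remark 1.** The guarantee survives collusion of all other agents. It also extends to signals outside $\mathcal S$ if each agent first applies the rate limiter $\tilde r^0=r^0$, $\tilde r^{k+1}={\rm median}(\tilde r^k-\gamma,\,r^{k+1},\,\tilde r^k+\gamma)$. This causal map takes values in $\mathcal S$, fixes $\mathcal S$, and does not increase sup-norm distances.

## VI. Optimality Analysis

The lower bounds use privacy and accuracy only on the convex set $\mathcal S_0=\{r\in\mathcal S:r^0=r^{3T}=0\}$. They use neither causality nor the graph. We fix $r_1=0$ and let $Y$ be the observation followed by the states $x_1=(x_1^k)_{T<k\le3T}$. Euclidean norms and inner products are taken over these times. Let $P_0$ be the law of $Y$ when all signals vanish.

We start with two standard facts. The first is the product structure of interactive protocols, and the second is a packing argument in the spirit of [20].

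**Lemma 4.** For an $\epsilon$-DP distributed algorithm, $Y$ obeys (2). Its law has a density $\prod_{i\ge2}q_i(y,r_i)$ with respect to $P_0$, where the $q_i$ are jointly measurable and $q_i(y,0)=1$. For all $r,r'\in\mathcal S_0$ and $P_0$-almost every $y$,
$$|\ln q_i(y,r)-\ln q_i(y,r')|\le1+\beta\|r-r'\|_\infty. \tag{7}$$

*Proof.* Regard $x_1$ as a last message of agent 1, and reveal the messages one at a time. Once the earlier messages are fixed, the next one is a function of one seed and one signal. By induction, the seeds remain conditionally independent, and the conditional law of seed $i$ depends on the signals only through $r_i$. Hence the conditional law of each message depends only on its sender's signal.

In particular, appending $x_1$ is a randomization that does not depend on $r_2,\dots,r_m$. So (2) holds for $Y$, and all laws of $Y$ are equivalent. The chain rule for densities, with factors grouped by sender, gives the product form. Applying (2) when only signal $i$ is nonzero gives (7). ∎

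**Lemma 5.** Let $\sigma$ be uniform on $\{\pm1\}^N$. Suppose that the laws of an observation under any two values of $\sigma$ are within a factor $e^{N/8}$. Then every estimate of $\sigma$ has at least $N/4$ wrong coordinates in expectation.

*Proof.* The mutual information between $\sigma$ and the observation is at most $N/8$. By independence, it is at least the sum of the mutual informations of the individual coordinates. If coordinate $l$ has error probability $e_l$, Pinsker's inequality then gives $\sum_l2(\frac12-e_l)^2\le N/8$. The Cauchy–Schwarz inequality completes the proof. ∎

### A. On Curators and Linear Algorithms

**Theorem 3.** Under Assumptions 1 and 2,
$$R_{\rm cur}\asymp\gamma^2\tau^2/m,\qquad R_{\rm dist}\gtrsim\gamma^2\tau^2/m,\qquad R_{\rm lin}\asymp\gamma^2\tau^2/\sqrt m .$$

*Proof.* *Upper bounds.* The curator samples $\bar r$ every $w=\lceil\tau/\sqrt m\rceil$ iterations, adds ${\rm Lap}(4Tb/(mw\epsilon))$ noise, and holds the result. This is $\epsilon$-DP, and
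$$R\lesssim\gamma^2w^2+\gamma^2\tau^4/(mw)^2\lesssim\gamma^2\tau^2/m .$$
In the linear algorithm, each agent samples every $w=\lceil\tau m^{-1/4}\rceil\ge2D$ iterations and adds ${\rm Lap}(4Tb/(w\epsilon))$ noise. The agents average these values as in step c). This is $\epsilon$-DP, and
$$R\lesssim\gamma^2w^2+\gamma^2\tau^4/(mw^2)\lesssim\gamma^2\tau^2/\sqrt m .$$

*Test signals.* Given an integer $w\le T$, let $N=\lfloor T/w\rfloor\ge T/(2w)$. For $1\le l\le N$, put
$$k_l=T+(2l-1)w,\qquad \phi_l^k=\max\{0,1-|k-k_l|/w\}.$$
These tents have disjoint supports, and $\|\phi_l\|^2\ge2w/3$. Moreover, $\sum_lu_l\phi_l\in\mathcal S_0$ whenever $\|u\|_\infty\le\gamma w$.

*Curators and distributed algorithms.* Take $w=\lfloor\tau/(8\sqrt m)\rfloor$ and $r_i=\gamma w\sum_l\sigma_l\phi_l$ for all $i\ge2$. The exponent in (2) is at most
$$m(1+2\beta\gamma w)\le m+T/(32w)\le N/8 .$$
Estimate $\sigma_l$ by the sign of $\langle x_1,\phi_l\rangle$. A wrong sign forces a squared error of at least $\gamma^2w^3/6$ on the support of $\phi_l$. Lemma 5 gives $2TR\ge N\gamma^2w^3/24$, and so $R\gtrsim\gamma^2\tau^2/m$.

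*Linear algorithms.* Take $w=\lceil\tau m^{-1/4}\rceil$ and $r_i=\sum_lu_{il}\phi_l$ for $i\ge2$. From each message, subtract the part that is affine in earlier messages. This invertible operation turns the observation into $(y_1,\dots,y_m)$, where $y_i$ is affine in the signal and seed of agent $i$. Hence
$$m\,(x_1^{k_l})_{l\le N}=W_1+\sum_{i\ge2}(A_iu_i+W_i).$$
Here the $A_i$ are deterministic matrices, the $W_i$ are independent and do not depend on the signals, and $A_iu_i+W_i$ is a function of the observation for $i\ge2$.

Assume $R<\infty$. For each $l$, choose the entries $u_{il'}=\pm\gamma w$ that maximize the bias at time $k_l$. The bias and the variance then give
$$\gamma w\sum_{i\ge2}\sum_{l'}|(A_i-{\rm Id})_{ll'}|\le m\sqrt R,\qquad \sum_i{\rm Var}\,W_{il}\le m^2R .$$
Averaging over $l$ and $i$, we find one agent $i\ge2$ for which both
$$\frac1N\sum_{l,l'}|(A_i-{\rm Id})_{ll'}|\le\frac{4\sqrt R}{\gamma w}\quad\text{and}\quad\frac1N\sum_l{\rm Var}\,W_{il}\le4mR .$$

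Since $b\le\gamma w$, the laws of $W_i$ and $A_iu+W_i$ are within a factor $e^\epsilon$ whenever $\|u\|_\infty\le b$. By translation, the map $u\mapsto A_iu+W_i$ satisfies (2) with $m'=1$ on all of $\mathbb R^N$.

Take $u=a\sigma$ with $a=N/(32\beta)$. The exponent in (2) is $1+N/16\le N/8$. Estimate $\sigma$ by the signs of $A_iu+W_i-\mathbb EW_i$. A wrong sign means an absolute error of at least $a$, so Lemma 5 yields
$$\frac a4\le\frac{4a\sqrt R}{\gamma w}+2\sqrt{mR}.$$
Because $a\gtrsim\gamma\tau m^{1/4}$, we conclude that $\sqrt R\gtrsim\min\{\gamma w,\,a/\sqrt m\}\gtrsim\gamma\tau m^{-1/4}$. ∎

### B. On Arbitrary Distributed Algorithms

We now construct signals that vary at all $J$ scales. Let $\mathcal I_j$ be the partition of $\{T+1,\dots,T+\lceil n\rceil H\}$ into consecutive intervals of length $h_j$, and let $\mathcal I=\bigcup_{j=1}^J\mathcal I_j$. For $I\in\mathcal I_j$, write $a_I=a_j$.

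Let $\psi_I$ be $+1$ on the first half of $I$, $-1$ on the second half, and zero elsewhere. Its partial sums $\Lambda_I^k=\sum_{l\le k}\psi_I^l$ form a tent on $I$ of height $|I|/2$.

Put $\lambda=1/(4\sqrt J)$. For $\xi\in[-1,1]^{\mathcal I}$, define $M_0=0$ and
$$M_j=M_{j-1}+\lambda\sum_{I\in\mathcal I_j}\xi_I(1-M_I^2)\psi_I,\qquad f(\xi)=\gamma\lambda\sum_{I\in\mathcal I}\xi_I(1-M_I^2)\Lambda_I .$$
Here $M_I$ is the constant value of $M_{j-1}$ on $I\in\mathcal I_j$. It depends only on the coordinates of intervals that strictly contain $I$.

**Lemma 6.** We have $f(\xi)\in\mathcal S_0$, $\|f(\xi)\|_\infty\le a_0$, and $|\partial f^k/\partial\xi_I|\le a_I\mathbf 1_{\{k\in I\}}$.

*Proof.* If $|M|\le1$, then $|M|+\lambda(1-M^2)\le1$. Hence $|M_j|\le1$ for all $j$. The increments of $f$ are $\gamma M_J$, and $f$ vanishes at both ends, so $f\in\mathcal S_0$. Level $j$ contributes at most $a_j/8$ to $|f^k|$, which gives the second claim.

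For $I\in\mathcal I_j$, the coordinate $\xi_I$ affects $M_{I'}$ only when $I'\subsetneq I$. For such an $I'\in\mathcal I_l$, the recursion gives
$$|\partial M_{I'}/\partial\xi_I|\le\lambda(1+2\lambda)^{l-j-1}\le\tfrac14(3/2)^{l-j-1}.$$
The derivative of $f$ is therefore supported on $I$. It is bounded there by $\frac{a_j}8+\sum_{l>j}\frac{a_l}{16}(3/2)^{l-j-1}\le a_j$. ∎

For $\theta\in[-\frac12,\frac12]^{\mathcal I}$, define the probability density $\rho_\theta(\xi)=\prod_I(1+\theta_I\xi_I)/2$. Write $\partial_I=\partial/\partial\theta_I$. The next lemma shows that all scales draw on one privacy budget, with a bound that does not grow with $J$.

**Lemma 7.** Let $q>0$ be measurable, and suppose that for almost every $(\xi,\xi')$,
$$|\ln q(\xi)-\ln q(\xi')|\le1+\beta\|f(\xi)-f(\xi')\|_\infty .$$
Then $L(\theta)=\int q\rho_\theta\,d\xi$ satisfies, for every $\theta$,
$$\sum_{I\in\mathcal I}\frac{(\partial_I\ln L)^2}{a_I}\le216\,\beta .$$

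*Proof.* *Step 1: smoothing.* The function $\ln q$ is essentially bounded. Following McShane's extension formula, put
$$g_0(v)=\operatorname*{ess\,inf}_{\xi'}\big[\ln q(\xi')+\beta\|v-f(\xi')\|_\infty\big],\qquad v\in\mathbb R^{3T+1}.$$
This function is $\beta$-Lipschitz in the sup norm. The hypothesis gives $\ln q\le1+g_0\circ f$ almost everywhere. Letting $v$ tend to $f(\xi)$ through a countable dense set gives $g_0\circ f\le\ln q$ almost everywhere.

Mollify $g_0$ and subtract a small constant. Since $e<3$, we obtain a smooth $g$ with $\|\nabla g\|_1\le\beta$ and
$$q=\omega\,e^{g\circ f},\qquad 1\le\omega\le3\quad\text{almost everywhere}.$$
Let $\tilde{\mathbb E}$ denote expectation under the density proportional to $e^{g\circ f}\rho_\theta$. Define a measure on the time axis by
$$\nu(\{k\})=\tilde{\mathbb E}\,\Big|\frac{\partial g}{\partial v^k}(f(\xi))\Big| .$$
Its total mass is at most $\beta$. Put $\Gamma_I=\partial(g\circ f)/\partial\xi_I$ and $u_I=a_I\nu(I)$. By Lemma 6, $\tilde{\mathbb E}|\Gamma_I|\le u_I$.

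*Step 2: one coordinate.* Let $S_I=\xi_I/(1+\theta_I\xi_I)$. Then $|S_I|\le2$ and $\partial_I\ln L=\tilde{\mathbb E}[\omega S_I]/\tilde{\mathbb E}\omega$. Integration by parts gives
$$\int_{-1}^1e^{g\circ f}\,\frac{\xi_I}2\,d\xi_I=\int_{-1}^1e^{g\circ f}\,\Gamma_I\,\frac{1-\xi_I^2}4\,d\xi_I .$$
Since $(1-\xi_I^2)/4\le(1+\theta_I\xi_I)/2$, it follows that
$$\big|\tilde{\mathbb E}[S_I\mid\xi_{-I}]\big|\le\tilde{\mathbb E}\big[|\Gamma_I|\,\big|\,\xi_{-I}\big],$$
where $\xi_{-I}$ denotes all other coordinates.

Order $\mathcal I$ arbitrarily. Let $Z_I$ be the conditional mean of $S_I$ under $\tilde{\mathbb E}$, given the coordinates that precede $I$. The tower property gives $\tilde{\mathbb E}|Z_I|\le\min\{2,u_I\}$. Therefore
$$|\partial_I\ln L|\le3\min\{2,u_I\}+\big|\tilde{\mathbb E}[\omega(S_I-Z_I)]\big|. \tag{8}$$
The martingale differences $S_I-Z_I$ are orthogonal and have second moments at most $4$. Bessel's inequality and (3) give
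$$\sum_I\frac{\big(\tilde{\mathbb E}[\omega(S_I-Z_I)]\big)^2}{a_I}\le\frac{36}{a_J}\le36\beta. \tag{9}$$

*Step 3: summing over scales.* Omitting intervals with $\nu(I)=0$, we have
$$\sum_I\frac{\min\{2,u_I\}^2}{a_I}=\sum_k\nu(\{k\})\sum_{I\ni k}\min\Big\{u_I,\frac4{u_I}\Big\}.$$
The intervals containing $k$ are nested. From each one to the next smaller one, $a_I$ halves and $\nu(I)$ does not increase, so $u_I$ at least halves. The inner terms with $u_I\le2$ thus sum to at most $4$, and so do those with $u_I>2$. The whole sum is at most $8\beta$.

Combining this with (8) and (9) gives the bound $18\cdot8\beta+2\cdot36\beta=216\beta$. ∎

**Theorem 4.** Under Assumptions 1 and 2,
$$R_{\rm dist}\asymp\frac{(\ln m)^{3/2}}m\,\frac{T\gamma b}\epsilon .$$

*Proof.* Theorems 1 and 2 give the upper bound. For the lower bound, consider an $\epsilon$-DP distributed algorithm with $R<\infty$.

Draw the $\theta_I$ independently with density $2\cos^2(\pi\theta_I)$ on $[-\frac12,\frac12]$. This density has mean zero and Fisher information $4\pi^2$. Given $\theta$, draw $\xi_2,\dots,\xi_m$ independently from $\rho_\theta$, and set $r_i=f(\xi_i)$. Put
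$$\mu(\theta)=\mathbb E[\bar r\mid\theta]=\frac{m-1}m\int f\rho_\theta\,d\xi .$$

*Information in the observation.* By Lemma 4, the density of $Y$ given $\theta$ is $\prod_{i\ge2}L_i(y,\theta)$, where $L_i(y,\theta)=\int q_i(y,f(\xi))\rho_\theta(\xi)\,d\xi$. By (7), these polynomials in $\theta$ have uniformly bounded coefficients and are bounded away from zero. We may thus differentiate under the integral sign.

The identity $\int\prod_iL_i(y,\theta^{(i)})\,dP_0=1$ holds even if each agent has its own parameter $\theta^{(i)}$. Differentiating it in $\theta_I^{(i)}$ and $\theta_I^{(i')}$ shows that the scores $\partial_I\ln L_i$ of different agents are orthogonal. Hence the average Fisher information for $\theta_I$ is
$$\mathcal F_I=\sum_{i\ge2}\mathbb E(\partial_I\ln L_i)^2 .$$
By (7) and Fubini's theorem, Lemma 7 applies to each $L_i(y,\cdot)$ for almost every $y$. Also, (3) gives $\sum_I1/a_I\lesssim4^J\sqrt J\,n/(\gamma H)\lesssim m\beta$. Consequently,
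$$\sum_I\frac{4\pi^2+\mathcal F_I}{a_I}\lesssim m\beta. \tag{10}$$

*Error in one direction.* Let $I^-$ be the first half of $I$, and put $e_I=-\psi_{I^-}/\sqrt{|I|/2}$. These Haar vectors are well defined because $h_J\ge4$. They are orthonormal, and $\langle\Lambda_I,e_I\rangle=\sqrt2\,|I|^{3/2}/16$. The van Trees inequality [17] gives
$$\mathbb E\langle x_1-\mu,e_I\rangle^2\ge\frac{\big(\mathbb E\,\partial_I\langle\mu,e_I\rangle\big)^2}{4\pi^2+\mathcal F_I}. \tag{11}$$
Indeed, multiply $\langle x_1-\mu,e_I\rangle$ by the derivative in $\theta_I$ of the joint log-density of $(\theta,Y)$. Integration by parts shows that the product has mean $\mathbb E\,\partial_I\langle\mu,e_I\rangle$, and the Cauchy–Schwarz inequality yields (11).

The prior average of $\partial_I\rho_\theta(\xi)$ is $\xi_I\rho_0(\xi)$. Let $\mathbb E_0$ denote expectation under the uniform density $\rho_0$. For $I'\ne I$, the coordinate $\xi_{I'}$ is centered and independent of $(\xi_I,M_{I'})$ under $\rho_0$. Only the term of $f$ indexed by $I$ therefore contributes:
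$$\mathbb E\,\partial_I\langle\mu,e_I\rangle=\frac{m-1}m\cdot\frac{\gamma\lambda}3\,\mathbb E_0[1-M_I^2]\,\langle\Lambda_I,e_I\rangle .$$
Under $\rho_0$, the value $M_I$ is a sum of fewer than $J$ martingale differences bounded by $\lambda$. Thus $\mathbb E_0M_I^2\le1/16$, and the numerator in (11) is $\gtrsim a_I^2|I|$.

*Summation.* We have $\sum_I\sqrt{a_I|I|}=\sqrt\gamma\,J^{-1/4}\sum_I|I|\ge\sqrt\gamma\,J^{3/4}T$. Sum (11) over $I$, and apply the Cauchy–Schwarz inequality with (10):
$$\mathbb E\|x_1-\mu\|^2\gtrsim\sum_I\frac{a_I^2|I|}{4\pi^2+\mathcal F_I}\gtrsim\frac{\big(\sum_I\sqrt{a_I|I|}\big)^2}{m\beta}\ge TJ^{3/2}\,\frac{\gamma^2\tau^2}m .$$
Conditional independence of the signals and Lemma 6 give $\mathbb E\|\bar r-\mu\|^2\le2Ta_0^2/m\le2T\gamma^2\tau^2/m$. Since $\mathbb E\|x_1-\bar r\|^2\le2TR$, we obtain
$$J^{3/2}\,\frac{\gamma^2\tau^2}m\lesssim R+\frac{\gamma^2\tau^2}m\lesssim R .$$
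The last step uses Theorem 3. ∎

**Remark 2.** The proof bounds the time-averaged error from below, while Theorem 1 bounds the error at every time from above. The two criteria therefore have the same minimax order.

## VII. Exact Convergence over an Infinite Horizon

Now let time run forever. Replace the increment bound and the adjacency radius by $\gamma(k)$ and $b(k)$, and prescribe a mean-square error $v(k)$, where
$$\gamma(k)=\gamma_0(k+1)^{-\alpha_1},\qquad b(k)=b_0(k+1)^{-\alpha_2},\qquad v(k)=v_0(k+1)^{-\alpha_3}.$$
For a class of algorithms, let $\epsilon^*(K)$ be the infimum of the infinite-horizon privacy budgets with which one can ensure $\mathbb E(x_i^k-\bar r^k)^2\le v(k)$ for all admissible signals, all $i$ and all $k\ge K$.

**Theorem 5.** Let the graph be connected, $m\ge2$, $0<\alpha_1\le1$, and $0<\alpha_3<\min\{2\alpha_1,\alpha_1+\alpha_2-1\}$. For all sufficiently large $K$,
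$$\epsilon^*(K)\asymp\Phi\sum_{k\ge K}\frac{\gamma(k)b(k)}{v(k)} .$$
Here $\Phi=1/m$ for curators, $\Phi=(\ln m)^{3/2}/m$ for distributed algorithms, and $\Phi=1/\sqrt m$ for linear algorithms. The implied constants depend only on the exponents, while the threshold for $K$ may depend on all parameters. The distributed upper bound is attained by an algorithm for which $x_i^k-\bar r^k\to0$ almost surely.

*Proof.* The sum is of order $K\gamma(K)b(K)/v(K)$, which is a negative power of $K$. Consider a window $[T,4T]$ with a budget of order $\Phi T\gamma(T)b(T)/v(T)$. This budget tends to zero, and $\tau^2$ grows like $T^{2\alpha_1-\alpha_3}$. Since $0<2\alpha_1-\alpha_3<2$, Assumption 2 holds for all large $T$.

For the upper bound, let $T_l=2^l\lfloor(K-1)/2\rfloor$ for $l\ge0$. On $[T_l,4T_l]$, run an independent copy of the order-optimal algorithm of the class, with parameters $\gamma(T_l)$, $b(T_l)$ and
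$$\epsilon_l=C\,\Phi\,T_l\,\gamma(T_l)b(T_l)/v(4T_l).$$
Use its states on $(2T_l,4T_l]$. For a large enough absolute constant $C$, Theorems 1–3 give the required accuracy. By composition, the total budget is $\sum_l\epsilon_l$, which has the stated order.

For the lower bound, extend the signals of Section VI by zero outside $[K,4K]$, using $\gamma=\gamma(4K)$ and $b=b(4K)$. Suppose the algorithm is private with budget $c\,\Phi K\gamma b/v(K)$. For a small enough absolute constant $c$, Theorems 3 and 4 force an error above $v(K)$ at some $k>K$. This contradicts the accuracy requirement.

It remains to prove almost sure convergence. Since $|G|\le3$, every error in run $l$ of Algorithm 1 is at most $C_m\sqrt{v(4T_l)}\,(1+\max|\zeta|)$, where $C_m$ does not depend on $l$. The maximum is over the at most $4mT_l$ noise variables of step a). It exceeds $2\ln T_l$ with probability at most $4m/T_l$. The Borel–Cantelli lemma finishes the proof. ∎

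**Remark 3.** For bounded signals, Assumption 3 of [1] is an increment bound up to a constant. If the sequences in [1] are power laws and the weakening factor decays like $k^{-c}$, then $\alpha_2=\alpha_1+c$ with $\frac12<c,\alpha_1\le1$. Theorem 5 then applies to every $0<\alpha_3<\alpha_1+\alpha_2-1$.

## VIII. Rougher and Smoother Reference Signals

We return to the finite horizon and replace $\mathcal S$ by the convex class of signals with
$$|r^k-2r^{k-h}+r^{k-2h}|\le\gamma h^s\quad\text{for all }h\ge1,\ 2h\le k\le3T. \tag{12}$$
For $s=2$, this is the class with bounded second differences, as in [2].

**Theorem 6.** Fix $s\in(0,1)\cup(1,2]$, a connected graph with $m\ge2$ agents, $\gamma$, $b$ and $\epsilon\le1$. Redefine $\tau=(Tb/(\gamma\epsilon))^{1/(1+s)}$ and put $\eta=\gamma\tau^s$. For the class (12) and all sufficiently large $T$,
$$R_{\rm cur}\asymp\eta^2m^{-2s/(1+s)},\qquad \frac{R_{\rm dist}}{R_{\rm cur}}\asymp\max\big\{1,\ m^{(s-1)/(s+1)}\big\},$$
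with constants depending only on $s$.

*Proof.* Both $\tau$ and $T/\tau$ tend to infinity.

*Extrapolation.* For $t\le k<t+2h$, linear extrapolation from the samples at $t-h$ and $t$ has error $\lesssim\gamma h^s$. To see this, subtract the chord of $r$ over $[t-h,k]$. Apply (12) centered where the remainder is largest in absolute value, with lag equal to the distance to the nearer endpoint. This bounds the remainder by $\gamma(2h)^s$, and the claim follows. In both upper bounds below, we extrapolate from the last two available values instead of holding the last one.

*Upper bounds.* The curator of Theorem 3 with period $w=\lceil\tau m^{-1/(1+s)}\rceil$ has noise and extrapolation error $\lesssim\gamma w^s$. This gives its stated rate.

For the distributed algorithm, take $J=\lceil(\log_2m)/(1+s)\rceil$ and define $H$ and $h_j$ from $\tau$ as before. In step a), use ${\rm Lap}(8Tb/(H\epsilon))$ noise, which has scale $\asymp\eta$ and costs at most $\epsilon/2$. Choose weights $\kappa_j\propto2^{j(1-s)/2}$ with $\sum_{j=1}^J\kappa_j=1$, and put $N_j=\lceil256\cdot2^{j(1+s)}/\kappa_j\rceil$.

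Replace step b) as follows. At level $j$, select every $N_j$-th slot, starting from an independent uniform offset. At a selected slot, add ${\rm Lap}(\gamma h_j^s)$ noise to $d_j^t$ and multiply by $N_j$ to obtain $\hat d_j^t$. Elsewhere set $\hat d_j^t=0$.

For large $T$, level $j$ has at most $4T/(h_jN_j)$ selected slots, each costing at most $4b/(\gamma h_j^s)$. Its total cost is at most $\kappa_j\epsilon/2$, so the algorithm is $\epsilon$-DP. By Lemma 1, each $z_i^t$ is unbiased. The levels are independent, so
$${\rm Var}\,z_i^t\lesssim\eta^2+\sum_jN_j\gamma^2h_j^{2s}\lesssim\eta^2\Big(\sum_{j=1}^J2^{j(1-s)/2}\Big)^2\lesssim\eta^2\max\{1,2^{J(1-s)}\}.$$
Dividing by $m$ and adding the squared extrapolation error gives $R\lesssim\eta^2\max\{m^{-1},m^{-2s/(1+s)}\}$.

*Lower bounds.* Replace the tents of Theorem 3 by $\phi_l^k=\max\{0,1-(k-k_l)^2/w^2\}^2$. A signed sum of these bumps has second differences at most $\min\{4,8h^2/w^2\}$. Hence $\frac18\gamma w^s\sum_l\sigma_l\phi_l$ satisfies (12). If $w=\lfloor\tau(8m')^{-1/(1+s)}\rfloor$ and $m'$ agents change their signs, the exponent in (2) is at most $m'+T/(32w)\le N/8$ for large $T$.

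With $m'=m$ and common signs, the argument of Theorem 3 gives $R\gtrsim\gamma^2w^{2s}\asymp\eta^2m^{-2s/(1+s)}$ for both classes.

With $m'=1$, give the agents $i\ge2$ independent uniform sign vectors $\sigma_i$. For a distributed algorithm, the product form in Lemma 4, whose proof applies to (12) unchanged, makes these vectors independent given $Y$. The variance of a sign is at least twice the error probability of its best guess. Lemma 5 thus gives $\frac1N\sum_l\mathbb E\,{\rm Var}(\sigma_{il}\mid Y)\ge\frac12$ for each $i\ge2$. It follows that
$$R\ge\frac1N\sum_l\mathbb E\,{\rm Var}(\bar r^{k_l}\mid Y)\ge\frac{m-1}{2m^2}\Big(\frac{\gamma w^s}8\Big)^2\gtrsim\frac{\eta^2}m .$$
Together, the two lower bounds match the upper bounds. ∎

## IX. Conclusions

For scalar signals with bounded increments, long horizons and pure DP with $\epsilon\le1$, we have determined the optimal tracking error up to absolute constants. Agents whose messages are all observed can come within a factor of order $(\ln m)^{3/2}$ of a trusted curator, and no interactive protocol without shared secrets removes this factor. Linear algorithms with deterministic gains lose a factor of order $\sqrt m$.

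The constants in Algorithm 1 are large and have not been optimized, so the results describe scaling and do not establish an advantage for small networks. Short horizons, noisy links, approximate DP and the sharp dependence on the signal dimension are not covered.
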